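\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\F}{{\cal F}}
\newcommand{\G}{{\cal G}}
\newcommand{\M}{{\cal M}}
\newcommand{\EP}{{\cal E}}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{{\rm i}}
\newcommand{\wt}{\widetilde}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{Can a Markov Chain Asset Hide Its Trend?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The return rate of a Markov chain asset is a function of an observed Markov chain. We study optimal selling along sequences of stationary assets of this kind, with any number of states and time scales. The log prices are assumed to converge weakly to a diffusion whose drift and variance are stationary, square integrable and independent of its Brownian motion. If the entropy production rate is $o(\delta^{-2})$, where $\delta$ is the Prokhorov distance to the limit, then the chain reveals the hidden drift and variance. For uniformly integrable discounted rewards, its seller then does asymptotically at least as well as an insider who observes them. No positive multiple of $\delta^{-2}$ can replace $o(\delta^{-2})$. If the drift and variance form a Markov process and the chains are reversible, the values converge to the insider's value. For such Markov limits and square-integrable rewards, irreversible chains with bounded entropy production exceed that value by at most a constant times the square root of their excess entropy production. This order is also sharp.
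\end{abstract}

\section{Introduction}

A common model for a stock with long-term trends is a geometric Brownian motion (GBM) whose drift and volatility depend on a random regime. It gives rise to two different selling problems. If the regime is observed, one sells at a threshold that depends on it; see Guo and Zhang \cite{GuoZ}. If only the price is observed, the trend has to be filtered out of the noise; see Rishel and Helmes \cite{RishelH} and Dai et al.\ \cite{DaiZZ}. A second class of models uses no Brownian motion and lets a Markov chain drive the return rate directly. For two states, the selling problem was solved by Dalang and Hongler \cite{DalangH} and by Zhang \cite{Zhang}. Two arguments for this model are put forward in \cite{Zhang}: its state can be read from the price, and it approximates a GBM when the jump rates are large. That paper ends by proposing multi-scale versions, which would describe the trend as well as the noise.

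For multi-scale models the two arguments conflict. Nothing is hidden before the limit is taken, while the trend is hidden afterwards. It is then unclear which selling problem, if either, the chains approximate. Optimal stopping values are not continuous under weak convergence. The general convergence theorems of Lamberton and Pag\`es \cite{LambertonP}, Coquet and Toldo \cite{CoquetT} and Bartl et al.\ \cite{Bartl} require a condition relating the approximating filtrations to the limiting one, and this relation is what we want to find. The singular perturbation method of Yin and Zhang \cite{YinZ}, applied to selling in Lv et al.\ \cite{Lv}, starts from a generator that is already split into fast and slow parts. There the regime is part of the state by construction.

We show that the question can be answered from the limiting law of the price and one number attached to the chain, its entropy production rate $\EP_n$. This number vanishes exactly for reversible chains, such as birth and death chains. Let the stationary, square-integrable process $Z$ consist of the drift and variance of the limit, and let it be independent of the Brownian motion. Let $\delta_n$ be the Prokhorov distance between the $n$th log price and the limit. For uniformly integrable discounted rewards, we prove the following.

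\begin{itemize}
\item If $\EP_n\delta_n^2\to0$, then $Z$ is asymptotically a function of the state of the chain (Theorem~\ref{reveal}). The seller does at least as well as one who observes $Z$, and no better than one who knows the whole path of $Z$ in advance (Theorem~\ref{sandwich}). The lower bound can fail when $\limsup\EP_n\delta_n^2$ is positive, however small (Example 3).
\item If $Z$ is Markov and $\EP_n$ is bounded, then $\kappa=\limsup\EP_n-\EP(Z)$ is nonnegative. When $\kappa=0$, and in particular for reversible chains, the values converge to the value with $Z$ observed. For square-integrable rewards they exceed it by $O(\sqrt\kappa)$ at most (Theorem~\ref{main}). The square root cannot be improved (Example 2).
\end{itemize}

No splitting of the generator, mixing condition or bound on the number of states is assumed. The limits include regime-switching GBMs, Ornstein--Uhlenbeck trends and stochastic volatility models without leverage. For finitely many regimes and $\kappa=0$, we also obtain a nearly optimal threshold rule.

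The closest earlier result known to us is due to Peligrad and Utev \cite{PeligradU}. For partial sums along a fixed reversible chain, they deduce a conditional central limit theorem from the functional one. They use the fact that the past and the future are conditionally independent copies of each other, and we borrow this comparison. Their limit is a Brownian motion, so it has no hidden factor to recover. Our Lemma~\ref{onestep} is an approximate counterpart of the fact that continuous additive functionals of a symmetric Markov process that are even under time reversal have no martingale part; see Fitzsimmons \cite{Fitz}. Bounding currents and information by entropy production is familiar in stochastic thermodynamics \cite{BaratoS,Still}. We pass from information to values by the duality of Rogers \cite{Rogers}.

The model and the assumptions are set out in \S2. In \S3 we recover the trend from the chain. The selling theorems and three examples are in \S4, and \S5 concludes. Three technical lemmas are proved in the Appendix.

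\section{Problem Formulation}

For each $n$, let $\{\al^n_t:t\in\rr\}$ be a stationary c\`adl\`ag Markov process with Polish state space $\M_n$ and marginal law $\nu_n$. Given $f_n\in L^1(\nu_n)$ and $x>0$, the stock price is
\[
S^n_t=xe^{X^n_t},\qquad X^n_t=\int_0^tf_n(\al^n_s)\,ds .
\]
We call this a {\it Markov asset}, and a {\it Markov chain asset} if $\M_n$ is finite. The seller's filtration is $\F^n_t=\sigma(\al^n_s:s\le t)$. If $\M_n$ is finite and $f_n$ is one-to-one, as in \cite{Zhang}, observing the state is the same as observing the price.

A reward is a continuous function $g:[0,\infty)\times\rr\to[0,\infty)$. Never selling pays zero. The value is
\[
V_n=\sup_\tau Eg(\tau,X^n_\tau),
\]
where $\tau$ runs over $\F^n_t$ stopping times. The {\it selling reward}, with discount rate $\rho>0$ and transaction cost $K>0$, is $g(t,y)=e^{-\rho t}(xe^y-K)^+$. In that case $V_n$ is the $\nu_n$-average of the value function $V_n(x,i)$, defined as in \cite{Zhang}.

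Write $H(p|q)$ for relative entropy and $\|\cdot\|$ for the $L^2$ norm. The {\it entropy production rate} of a stationary c\`adl\`ag Markov process $\al$ is
\[
\EP(\al)=H\big({\rm Law}\,(\al_t)_{0\le t\le1}\ \big|\ {\rm Law}\,(\al_{-t})_{0\le t\le1}\big).
\]
By the chain rule, the same relative entropy over $[0,h]$ equals $h\EP(\al)$. For a finite chain with generator $(q_{ij})$ and stationary law $\nu$, one has (see \cite{JiangQQ})
\begin{equation}\label{EPformula}
\EP(\al)=\sum_{i\ne j}\nu_iq_{ij}\log\frac{\nu_iq_{ij}}{\nu_jq_{ji}} .
\end{equation}
Put $\EP_n=\EP(\al^n)$. The Cauchy--Schwarz inequality and the bound $\int(\sqrt{dp}-\sqrt{dq})^2\le H(p|q)$ give
\begin{equation}\label{hell}
|p(\phi)-q(\phi)|^2\le2H(p|q)\big(p(|\phi|^2)+q(|\phi|^2)\big).
\end{equation}
The law of $(\al^n_0,X^n_h,\al^n_h)$ has relative entropy at most $h\EP_n$ with respect to that of $(\al^n_h,X^n_h,\al^n_0)$. Hence, if $J=J(\al^n_0,X^n_h,\al^n_h)$ changes sign when its first and last arguments are exchanged, then
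\begin{equation}\label{odd}
|EJ|\le\sqrt{h\EP_n}\,\|J\| .
\end{equation}

We now describe the limit. Let $Z_t=(b_t,c_t)$, $t\in\rr$, be a stationary c\`adl\`ag process in $\rr\times[0,\infty)$ with $E|Z_0|^2<\infty$. Let $W$ be a two-sided Brownian motion independent of $Z$. Put
\[
A_t=\int_0^tb_s\,ds,\qquad C_t=\int_0^tc_s\,ds,\qquad M_t=\int_0^t\sqrt{c_s}\,dW_s,
\]
and let $X=A+M$ and $S=xe^X$. Let $V$ be the value of $g(t,X_t)$ for the filtration $\G_t=\sigma(X_s,Z_s:s\le t)$. Let $\overline V$ be its value for $\G_t\vee\sigma(Z_s:s\in\rr)$.

Let $\delta_n$ be the Prokhorov distance between the laws of $X^n$ and $X$ on $C[0,1]$ with the uniform norm. Our assumptions are the following.

\begin{itemize}
\item[ ]{\bf (A1)} $X^n$ converges weakly to $X$ in $C[0,\infty)$.
\item[ ]{\bf (A2)} $\EP_n<\infty$ and $\EP_n\delta_n^2\to0$.
\item[ ]{\bf (A3)} For some $r>0$, the variables $\Xi_n=\sup_{t\ge0}e^{rt}g(t,X^n_t)$ are uniformly integrable.
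\end{itemize}

If $\EP_n$ is bounded, (A2) follows from (A1). Assumption (A3) takes the place of the lower bound on $\rho$ that keeps the value finite in \cite{Zhang}. Under (A1) and (A3), $\Xi=\sup_{t\ge0}e^{rt}g(t,X_t)$ is integrable, by lower semicontinuity.

\section{Recovering the Trend}

Assume (A1) and (A2) throughout this section. We split each short-term return into its conditional mean and a noise term. The main step is to show that the noise is asymptotically Gaussian given the whole path of the conditional moments. It can then be removed by deconvolution.

We often omit the index $n$. All limits are taken as $n\to\infty$. Lemma~\ref{scale} in the Appendix provides a step $h\to0$, which is a power of $2$, and numbers $\eta\to0$ and $R\to\infty$ with the following properties. Let $\xi_k$ be the return $X^n_{kh}-X^n_{(k-1)h}$ clipped to $[-\eta,\eta]$, and write $\xi=\xi_1$. Then
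\begin{equation}\label{moments}
\begin{array}{c}
R^2(1+\EP_n)h\to0,\qquad \|\xi\|^2=O(h),\\[4pt]
\|\xi I_{\{|\xi|>R\sqrt h\}}\|^2=o(h),\qquad E\xi_1\xi_2=o(h).
\end{array}
\end{equation}
Moreover, with probability tending to one no return in a given bounded interval is clipped, and
\begin{equation}\label{QV}
\Big(X^n_t,\sum_{1\le k\le t/h}\xi_k^2\Big)\to(X_t,C_t)
\end{equation}
in finite-dimensional distributions (f.d.d.).

Define $a_1(\al_0)=E[\xi|\al_0]$ and $a_2(\al_0)=E[\xi^2|\al_0]$. With sums over $1\le k\le t/h$, put
\[
A^n_t=\sum a_1(\al_{(k-1)h}),\qquad C^n_t=\sum a_2(\al_{(k-1)h}),\qquad M^n_t=\sum\xi_k-A^n_t .
\]
Fix real numbers $\theta,\gamma,\omega$. With $a_1$ and $a_2$ evaluated at $\al_0$, let
\[
G=e^{\ii\theta(\xi-a_1)+\ii\gamma a_1+\ii\omega a_2},\qquad
\wt G=e^{-\theta^2a_2/2+\ii\gamma a_1+\ii\omega a_2}.
\]
Define $Tu(\al_0)=E[Gu(\al_h)|\al_0]$ and $\wt Tu(\al_0)=E[\wt Gu(\al_h)|\al_0]$. Both operators are contractions on every $L^p(\nu)$. For complex functions write $\langle w,u\rangle=\int wu\,d\nu$ and $\nabla u=u(\al_h)-u(\al_0)$.

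\begin{lem}\label{onestep}
Uniformly over functions with $|u|\le1$ and $|w|\le1$,
\[
|\langle w,(T-\wt T)u\rangle|\le o(1)\big(h+\|\nabla u\|^2+\|\nabla w\|^2\big).
\]
\end{lem}

\pf Let $\xi'=\xi I_{\{|\xi|\le R\sqrt h\}}$. Then
\[
w(\al_0)\xi\nabla u=\frac{w(\al_0)+w(\al_h)}2\,\xi'\nabla u
-\frac12\xi'\nabla w\nabla u+w(\al_0)(\xi-\xi')\nabla u .
\]
The first term changes sign when $\al_0$ and $\al_h$ are exchanged. By (\ref{odd}), its mean has modulus at most $\sqrt{h\EP_n}\,R\sqrt h\,\|\nabla u\|$. Apply Cauchy--Schwarz to the other two terms and use (\ref{moments}). For $|w|\le1$ and every $u\in L^2(\nu)$, we obtain
\begin{equation}\label{cross}
|E[w(\al_0)\xi\nabla u]|\le o(1)\big(\sqrt h+\|\nabla w\|\big)\|\nabla u\| .
\end{equation}

Next let $\hat a(\al_h)=E[\xi|\al_h]$ and $\phi=a_1-\hat a$. Then $\|\phi\|^2=-E[\xi\nabla\phi]$. So (\ref{cross}) with $w=1$ gives $\|\phi\|=o(\sqrt h)$. The Markov property gives $\langle\hat a,a_1\rangle=E\xi_1\xi_2$. Therefore
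\[
\|a_1\|^2\le\|\phi\|^2+2E\xi_1\xi_2=o(h).
\]

By Taylor's formula, with constants depending only on $\theta,\gamma,\omega$,
\[
E[G-\wt G|\al_0]=O(a_1^2+\eta a_2),\qquad
\varrho:=G-\wt G-\ii\theta\xi=O(\xi^2+|a_1|+a_2).
\]
The first expression is $o(h)$ in $L^1$. The second is $o(\sqrt h)$ in $L^2$, because $\|a_2\|\le\|\xi^2\|\le\eta\|\xi\|$. Finally,
\[
\langle w,(T-\wt T)u\rangle=E[(wu)(\al_0)(G-\wt G)]+E[w(\al_0)\varrho\nabla u]+\ii\theta E[w(\al_0)\xi\nabla u].
\]
The first term is $o(h)$, the second is $o(\sqrt h)\|\nabla u\|$, and the third is bounded by (\ref{cross}). \epf

To add up these errors we need to control $\nabla u$ and $\nabla w$ without any regularity of the chain. This becomes possible when the number of steps is Poisson distributed.

\begin{lem}\label{decouple}
Fix $0=t_0<\dots<t_m$ and real numbers $\theta_j,\gamma_j,\omega_j$. Let $\Delta_j$ denote the increment over $[t_{j-1},t_j]$, and put $\Psi_n=\exp\sum_j\ii(\gamma_j\Delta_jA^n+\omega_j\Delta_jC^n)$. Then
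\[
E\Big[\Psi_n\Big(e^{\ii\sum_j\theta_j\Delta_jM^n}-e^{-\frac12\sum_j\theta_j^2\Delta_jC^n}\Big)\,\Big|\,\al^n_0\Big]\to0\quad\mbox{in }L^1 .
\]
\end{lem}

\pf Let $L=(T-I)/h$ and $\wt L=(\wt T-I)/h$. Let $L'=(T'-I)/h$, where $T'w(\al_h)=E[Gw(\al_0)|\al_h]$ is the transpose of $T$. For $|u|\le1$ and $|w|\le1$, put $u_s=e^{s\wt L}u$ and $w_s=e^{sL'}w$. These functions are bounded by one. Since $|\wt G|\le1$,
\begin{align*}
h\frac d{ds}\|u_s\|^2&=2\,{\rm Re}\,E\big[\overline{u_s(\al_0)}\,\wt Gu_s(\al_h)\big]-2\|u_s\|^2\\
&\le-\|\wt Gu_s(\al_h)-u_s(\al_0)\|^2
\le-\tfrac12\|\nabla u_s\|^2+\|\wt G-1\|^2 .
\end{align*}
As $\|\wt G-1\|^2=O(h)$, it follows that $\int_0^t\|\nabla u_s\|^2ds=O(h)$ for fixed $t$. The same computation with $G$, and with $\al_0$ and $\al_h$ exchanged, gives $\int_0^t\|\nabla w_s\|^2ds=O(h)$. Duhamel's formula and Lemma~\ref{onestep} now yield
\[
\langle w,(e^{tL}-e^{t\wt L})u\rangle=\frac1h\int_0^t\langle w_s,(T-\wt T)u_{t-s}\rangle\,ds=o(1),
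\]
uniformly in $u$ and $w$. Thus $e^{tL}-e^{t\wt L}$ tends to zero in the operator norm from $L^\infty$ to $L^1$.

Let $L_j,\wt L_j$ correspond to $(\theta_j,\gamma_j,\omega_j)$, and let $s_j=t_j-t_{j-1}$. Replacing one factor at a time, we get
\[
e^{s_1L_1}\cdots e^{s_mL_m}1-e^{s_1\wt L_1}\cdots e^{s_m\wt L_m}1\to0\quad\mbox{in }L^1 .
\]
This is the assertion with each $t_j$ replaced by $h{\sf N}(t_j/h)$, where ${\sf N}$ is an independent Poisson process of rate one. These random times tend to $t_j$ in probability. The replacement changes $M^n$ and $C^n$ by $o(1)$ in probability, since $M^n$ is a martingale whose steps have variance $O(h)$ and the steps of $C^n$ have mean $O(h)$. The same holds for $A^n+M^n$. Indeed, with probability tending to one it agrees with $X^n$ at the multiples of $h$ in a bounded interval, and $X^n$ is tight in $C[0,\infty)$. \epf

We can now identify the limit of $A^n$. The martingale $\sum\xi_k^2-C^n_t$ has variance $O(\eta^2)$. So (\ref{QV}) shows that $(A^n+M^n,C^n)\to(X,C)$ in f.d.d. Since $M^n_t$ is bounded in $L^2$, the increments of $(M^n,A^n,C^n)$ over $t_0<\dots<t_m$ are tight. Let $(M',A',C')\in\rr^{3m}$ be a weak limit point.

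By Lemma~\ref{decouple}, given $(A',C')$ the coordinates $M'_j$ are independent $N(0,C'_j)$ variables. Hence
\[
E[e^{\ii\theta\cdot A'}|C']=e^{\frac12\sum_j\theta_j^2C'_j}\,E[e^{\ii\theta\cdot(A'+M')}|C'],\qquad\theta\in\rr^m .
\]
So the law of $(A'+M',C')$ determines that of $(M',A',C')$. The increments of $(M,A,C)$ have the same conditional Gaussian property, and those of $(A+M,C)$ have the law of $(A'+M',C')$. Consequently,
\begin{equation}\label{triple}
(X^n,M^n,A^n,C^n)\to(X,M,A,C)\quad\mbox{in f.d.d.}
\end{equation}
It remains to pass from the accumulated trend to a function of the present state.

\begin{thm}\label{reveal}
Assume {\rm(A1)} and {\rm(A2)}. There are Borel maps $\zeta_n:\M_n\to\rr^2$ such that, with $Z^n_t=\zeta_n(\al^n_t)$,
\[
(X^n_t,Z^n_t)_{t\in\rr}\to(X_t,Z_t)_{t\in\rr}\quad\mbox{in f.d.d.}
\]
If $Z$ takes values in a finite set, then $\zeta_n$ can be chosen with values in that set.
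\end{thm}

\pf By stationarity it suffices to consider $t\ge0$. Let $\iota(b,c)=(\tanh b,\tanh c)$. For $\ell$ a power of $2$ and $h\le\ell$, put
\[
U^{n,\ell}_t=\iota\Big(\frac{A^n_{t+\ell}-A^n_t}\ell,\frac{C^n_{t+\ell}-C^n_t}\ell\Big),\qquad
\phi_{n,\ell}(\al_0)=E[U^{n,\ell}_0|\al_0].
\]
Define $U^\ell_t$ in the same way from $(A,C)$. As $\ell\to0$, right continuity gives $U^\ell_t\to\iota(Z_t)$ and $\|U^\ell_\ell-U^\ell_0\|\to0$.

Fix $\ell$ and write $\phi=\phi_{n,\ell}$. The variable $\phi(\al_\ell)$ is the best $\F^n_\ell$-measurable approximation of $U^{n,\ell}_\ell$, and $U^{n,\ell}_0$ is $\F^n_\ell$-measurable. By stationarity, for every multiple $t$ of $h$,
\begin{equation}\label{present}
\|U^{n,\ell}_t-\phi(\al_t)\|\le\|U^{n,\ell}_\ell-U^{n,\ell}_0\|\to\|U^\ell_\ell-U^\ell_0\| .
\end{equation}

To treat other times, let $P_s$ be the semigroup of $\al$. We have $\|P_h\phi-\phi\|\le\|U^{n,\ell}_h-U^{n,\ell}_0\|=O(\eta)$. For $s\le h$, the function $\chi=P_{s/2}\phi$ therefore satisfies $\|\chi\|\ge\|P_h\phi\|\ge\|\phi\|-o(1)$. By (\ref{odd}) with step $s/2$,
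\[
E[\phi(\al_0)\cdot\phi(\al_s)]=E[\phi(\al_0)\cdot\chi(\al_{s/2})]
=E[\chi(\al_0)\cdot\phi(\al_{s/2})]+o(1)=\|\chi\|^2+o(1).
\]
Thus $\sup_{s\le h}\|\phi(\al_s)-\phi(\al_0)\|\to0$. Since $U^{n,\ell}$ is constant between multiples of $h$, the bound (\ref{present}) holds for all $t\ge0$ with an additional error $o(1)$.

Finally, $\limsup_n\|\phi_{n,\ell}-\phi_{n,\ell'}\|\le\|U^\ell_0-U^{\ell'}_0\|$, which tends to zero as $\ell,\ell'\to0$. So if $\ell_n\to0$ slowly enough, then for each $t$,
\[
\lim_{\ell\to0}\limsup_n\|\phi_{n,\ell_n}(\al_t)-U^{n,\ell}_t\|=0 .
\]
Together with (\ref{triple}), this shows that $(X^n_t,\phi_{n,\ell_n}(\al_t))\to(X_t,\iota(Z_t))$ in f.d.d. Take $\zeta_n=\iota^{-1}\circ\phi_{n,\ell_n}$. For the last assertion, round $\zeta_n$ to the nearest point of the finite set. \epf

\section{Selling Theorems and Examples}

By Lemma~\ref{grid} in the Appendix, all our values are uniformly approximated by those of {\it grid problems}. In a grid problem, one may sell only at $t_k=k\ell$, $0\le k\le m$, where $\ell$ is a power of $2$. The reward is replaced by a smaller one with compact support. We denote its values at $t_k$ by $g^n_k$ for the $n$th asset and by $g_k$ for the limit.

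\subsection*{Case I: $\EP_n=o(\delta_n^{-2})$}

\begin{thm}\label{sandwich}
Assume {\rm(A1)--(A3)}. Then
\[
V\le\liminf_nV_n\le\limsup_nV_n\le\overline V .
\]
\end{thm}

\pf It is enough to consider a grid problem. A $\G$ stopping time is the first $t_k$ at which some event $\Gamma_k\in\G_{t_k}$ occurs, where $\Gamma_m$ is the sure event. Up to an arbitrarily small probability, $\Gamma_k$ says that finitely many values $(X_s,Z_s)$, $s\le t_k$, lie in a set whose boundary is null for their law. The same sets, applied to $(X^n,Z^n)$, define $\F^n$ stopping times. Their expected rewards converge by Theorem~\ref{reveal}. This proves the lower bound.

For the upper bound, let $\tau_n$ be optimal. Pass to a subsequence that realizes the upper limit and along which $\tau_n$ converges in law to some $\tau$, jointly with the grid values in (\ref{triple}). In the limit, let ${\cal H}_k$ be generated by all grid values of $(A,C)$ and by $M_{t_j}$ and $\{\tau\le t_j\}$, $j\le k$.

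For large $n$, $t_k$ is a multiple of $h$. Apply Lemma~\ref{decouple} from time $t_k$ on. By the Markov property, its conclusion persists after multiplication by uniformly bounded $\F^n_{t_k}$-measurable variables. Passing to the limit, we find that $M_{t_{k+1}}-M_{t_k}$ has law $N(0,C_{t_{k+1}}-C_{t_k})$ given ${\cal H}_k$. The Snell envelope for $({\cal H}_k)$ therefore obeys the same backward recursion as the one for $\G_{t_k}\vee\sigma(Z)$. Since $\tau$ is an $({\cal H}_k)$ stopping time, its expected reward is at most $\overline V$. \epf

\subsection*{Case II: $\EP_n$ bounded and $Z$ Markov}

Assume (A1), that $\EP_n$ is bounded, and that $Z$ is a Markov process. Relative entropy decreases under measurable maps and is lower semicontinuous under weak convergence. Hence Theorem~\ref{reveal} gives $\EP(Z)\le\liminf\EP_n$. Define the {\it excess entropy production}
\[
\kappa=\limsup_n\EP_n-\EP(Z)\ge0 .
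\]
The next lemma shows that $\kappa$ limits what the chain knows about the future beyond $Z_t$.

\begin{lem}\label{foresight}
Fix $t\ge0$ and $\ell>0$. Let $D$ be a bounded Borel function of $(X_t,Z_t,X_{t+\ell},Z_{t+\ell})$ with $E[D|\G_t]=0$. For each $\e>0$ there is a bounded, almost surely continuous function $D'$ of finitely many values of $(X,Z)$ on $[t,t+\ell]$ such that $\|D-D'\|\le\e$ and the same function $D'_n$ of $(X^n,Z^n)$ satisfies
\[
\limsup_nE\big|E[D'_n|\F^n_t]\big|\le2\sqrt{\kappa\ell}\,\|D\|+\e .
\]
\end{lem}

\pf For a finite set $I\subset[0,\ell]$ containing $0$ and $\ell$, consider the future and the reversed past,
\[
B^+=\big(X_{t+\ell}-X_t,(Z_{t+s})_{s\in I}\big),\qquad
B^-=\big(X_t-X_{t-\ell},(Z_{t-s})_{s\in I}\big).
\]
Partition the Euclidean space containing them into finitely many cells whose boundaries are null for both laws. Let $Y^\pm$ be the cell containing $B^\pm$. Fix $\e'>0$. Relative entropy is the supremum over finite partitions from a generating algebra. So we may choose $I$ and the partition so fine that
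\begin{equation}\label{fine}
H({\rm Law}\,Y^+|{\rm Law}\,Y^-)\ge\ell\EP(Z)-\e' .
\end{equation}
Refining further, we also arrange that $\|D-D'\|\le\e'$ for some $D'=\psi(X_t,Y^+)$, with $\psi$ bounded and continuous in its first variable.

Define $Y_n^\pm$ in the same way from $(X^n,Z^n)$. Let $p^\pm$ be the conditional laws of $Y^\pm$ given $Z_t$, and let $p_n^\pm$ be those of $Y_n^\pm$ given $\al^n_t$. In both cases the past and the future are conditionally independent. Reversing $\al^n$ about time $t$ turns $Y^+_n$ into $Y^-_n$. Therefore $EH(p_n^+|p_n^-)\le\ell\EP_n$.

Take two probability vectors on the cells that depend continuously on $z\in\rr^2$ and are bounded away from zero. Write $q^\pm$ for their values at $Z_t$ and $q_n^\pm$ for their values at $Z^n_t$. By Jensen's inequality and conditional independence,
\begin{align*}
EH(p_n^+|q_n^+)&=EH(p_n^+|p_n^-)+E\log\frac{p_n^-(Y_n^+)}{q_n^-(Y_n^+)}-E\log\frac{q_n^+(Y_n^+)}{q_n^-(Y_n^+)}\\
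&\le\ell\EP_n+\log E\frac{I_{\{Y_n^-=Y_n^+\}}}{q_n^-(Y_n^+)}-E\log\frac{q_n^+(Y_n^+)}{q_n^-(Y_n^+)} .
\end{align*}
The last two terms involve only the law of $(X^n,Z^n)$. By Theorem~\ref{reveal}, together they converge to
\begin{equation}\label{limitKL}
\log E\frac{p^-(Y^+)}{q^-(Y^+)}-E\log\frac{q^+(Y^+)}{q^-(Y^+)} .
\end{equation}

Let ${\sf u}$ be the uniform vector and $0<\lambda<1$. Let $q^\pm$ tend in probability to $(1-\lambda)p^\pm+\lambda{\sf u}$ while staying above $\lambda{\sf u}$. The first term of (\ref{limitKL}) is then at most $-\log(1-\lambda)$ in the limit. Now let $\lambda\to0$. By Fatou's lemma, the upper limit of (\ref{limitKL}) is at most $-EH(p^+|p^-)$. By convexity and (\ref{fine}), this is at most $\e'-\ell\EP(Z)$. Thus there are $q^+$ arbitrarily close to $p^+$ in probability for which
\[
\limsup_nEH(p_n^+|q_n^+)\le\kappa\ell+2\e' .
\]

With $\psi_n=\psi(X^n_t,\cdot)$, we have $E[D'_n|\F^n_t]=p_n^+(\psi_n)$. By (\ref{hell}) and Cauchy--Schwarz,
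\[
E|p_n^+(\psi_n)|\le E|q_n^+(\psi_n)|+\big(2EH(p_n^+|q_n^+)\big)^{1/2}\big(\|D'_n\|^2+Eq_n^+(\psi_n^2)\big)^{1/2}.
\]
Let $n\to\infty$ and then $q^+\to p^+$. The first term tends to $E|E[D'|\G_t]|\le\e'$. The upper limit of the second is at most $2\sqrt{\kappa\ell+2\e'}\,\|D'\|$. Taking $\e'$ small proves the lemma. \epf

\begin{thm}\label{main}
Assume {\rm(A1)} and {\rm(A3)}. Suppose that $Z$ is Markov and that $\EP_n$ is bounded.
\begin{itemize}
\item[\rm(a)] If $\kappa=0$, then $V_n\to V$. In particular, this holds if every $\al^n$ is reversible.
\item[\rm(b)] If $\|\Xi\|<\infty$, then
\[
V\le\liminf_nV_n\le\limsup_nV_n\le V+8\|\Xi\|\sqrt{\kappa/r}.
\]
\end{itemize}
\end{thm}

\pf The lower bound is in Theorem~\ref{sandwich}. Consider a grid problem, and let $v_k$ be the Snell envelope of $g_k$ for $(\G_{t_k})$. It is a bounded Borel function of $(X_{t_k},Z_{t_k})$. Put
\[
D_k=v_k-E[v_k|\G_{t_{k-1}}],\qquad F_k=v_{k-1}-E[v_k|\G_{t_{k-1}}]\ge0 .
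\]
Then $g_k-\sum_{j\le k}D_j\le v_0$ for all $k$, and $Ev_0\le V$. Choose $D'_{j,n}$ by Lemma~\ref{foresight}. The expected reward of any $\F^n$ stopping time on the grid is at most
\begin{equation}\label{dual}
E\max_k\Big(g^n_k-\sum_{j\le k}D'_{j,n}\Big)+\sum_jE\big|E[D'_{j,n}|\F^n_{t_{j-1}}]\big| .
\end{equation}
Let $n\to\infty$, using Theorem~\ref{reveal} for the first term, and then let $\e\to0$. The upper limit of the grid values is at most
\begin{equation}\label{gridbound}
V+2\sqrt{\kappa\ell}\,\sum_k\|D_k\| .
\end{equation}
This proves (a).

For (b), fix $j$ and put $\Theta=e^{-rt_j}\Xi$ and $F=\sum_{k>j}F_k$. If $k>j$ and $F_k>0$, then $v_{k-1}=g_{k-1}\le\Theta$. Also $E[\sum_{i\ge k}F_i|\G_{t_{k-1}}]\le v_{k-1}$. Hence
\[
\|F\|^2\le2E\sum_{k>j}F_kv_{k-1}\le2\|F\|\,\|\Theta\| ,
\]
so that $\|F\|\le2\|\Theta\|$. Since $\|D_k\|^2=Ev_k^2-E(v_{k-1}-F_k)^2$, we obtain
\[
\sum_{k>j}\|D_k\|^2\le Ev_m^2+2E\sum_{k>j}F_kv_{k-1}\le5e^{-2rt_j}\|\Xi\|^2 .
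\]
Apply Cauchy--Schwarz on successive blocks of $\lceil1/(r\ell)\rceil$ indices. This gives
\[
\sqrt\ell\,\sum_k\|D_k\|\le\frac{\sqrt{5(r^{-1}+\ell)}}{1-e^{-1}}\,\|\Xi\| .
\]
Substitute this in (\ref{gridbound}) and refine the grid problem. Since $2\sqrt5/(1-e^{-1})<8$, (b) follows. \epf

Now take the selling reward, and let $Z$ be a finite Markov chain with $c>0$. The limit is then a regime-switching GBM. Let $V(x,z)$ be its value function with the regime observed, which is finite under (A1) and (A3). For $\lambda>1$ we have $V(\lambda x,z)\le\lambda V(x,z)+(\lambda-1)K$. Hence the selling region in regime $z$ is a half-line $[x^*(z),\infty)$, where $x^*(z)=\infty$ is allowed. The first entry time $\tau^*=\inf\{t\ge0:S_t\ge x^*(Z_t)\}$ is optimal by the general theory \cite[Chapter I]{PeskirS}. For two regimes, the thresholds are studied in \cite{GuoZ}.

\begin{cor}
In this setting, assume {\rm(A1)}, {\rm(A3)} and $\EP_n\to\EP(Z)<\infty$. Let $\zeta_n$ take values in the state space of $Z$. Then
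\[
\int\big|V_n(x,i)-V(x,\zeta_n(i))\big|\,\nu_n(di)\to0 .
\]
Moreover, the rule $\tau_n^\ell=\min\{k\ell\ge0:S^n_{k\ell}\ge x^*(\zeta_n(\al^n_{k\ell}))\}$ is nearly optimal:
\[
\lim_{\ell\to0}\lim_{n\to\infty}\big(V_n-Eg(\tau_n^\ell,X^n_{\tau_n^\ell})\big)=0 .
\]
\end{cor}

\pf In a grid problem, let $v^n_0(i)$ and $v_0(z)$ be the values given the initial state. The bound (\ref{dual}) holds conditionally on $\al^n_0$. Since $\max_k(g_k-\sum_{j\le k}D_j)\le v_0(Z_0)$ and $\kappa=0$, it gives $E(v^n_0(\al^n_0)-v_0(Z^n_0))^+\to0$. The mean of the difference also tends to zero, so the difference tends to zero in $L^1$. Grid values lie below the true ones in every state, and Lemma~\ref{grid} bounds the mean gap. This proves the first assertion.

Let $\tau^\ell$ be the same rule for $(S,Z)$. The laws of $S_{k\ell}$, $k\ge1$, have no atoms, and $S^n_0=S_0$. By Theorem~\ref{reveal} and (A3), the expected reward of $\tau^\ell_n$ tends to that of $\tau^\ell$. If $\tau^*<\infty$, the regime stays constant for a while after $\tau^*$, and $S$ exceeds the threshold at times arbitrarily close to $\tau^*$. As $\tau^\ell\ge\tau^*$, it follows that $\tau^\ell\to\tau^*$ almost surely. Dominated convergence and Theorem~\ref{main} finish the proof. \epf

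\subsubsection*{Example 1 (No excess entropy production).}

Let $Z$ be a finite Markov chain with $\EP(Z)<\infty$. Let $\beta^n=\pm1$ be an independent stationary chain that changes sign at rate $n$. Take $\al^n=(Z,\beta^n)$ and $f_n=b+\sqrt{nc}\,\beta^n$. The process $\sqrt n\int_0^t\beta^n_sds$ converges weakly to a Brownian motion, as in \cite[Example 1]{Zhang}. Conditioning on $Z$ gives (A1). Entropy production adds over independent components, so $\EP_n=\EP(Z)$. Thus $\kappa=0$ can be attained even when the regimes are irreversible. By Theorem~\ref{main}, all approximations that have $\kappa=0$ and satisfy (A3) share one limiting value, whether or not they have this product form.

\subsubsection*{Example 2 (The square root is sharp).}

Let $c=0$, and let $b=\pm1$ change sign at rate one. Take the selling reward with $\rho=1$. This is Case I of \cite{Zhang}. By Theorems 1 and 3 there, the threshold in the down state is $x^*=(3+\sqrt3)K/4$, and for $x\le x^*$,
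\[
V(x,-1)=(x^*-K)(x/x^*)^{\sqrt3},\qquad V(x,1)=(2+\sqrt3)V(x,-1).
\]
For a suitable positive function $\phi$, the process $e^{3X_t-(\sqrt{10}-1)t}\phi(b_t)$ is a martingale. Since $\sqrt{10}-1<9/4$, the maximal inequality gives $P(\Xi>y)=O(y^{-3})$ for $r=1/4$. So $\|\Xi\|<\infty$.

For $0<\e<1$, define a four-state chain $\al=(b,\beta)\in\{-1,1\}^2$ as follows. A clock rings at rate two. At each ring, $b$ changes sign with probability $(1+\e\beta)/2$, and then $\beta$ is redrawn uniformly. The uniform law is stationary. Each value of $\beta$ is used only once, so $b$ by itself changes sign at rate one. Take $\al^n=\al$ and $f_n=b$ for all $n$. Then $X^n$ has exactly the law of $X$, and (\ref{EPformula}) gives
\[
\kappa=\e\log\frac{1+\e}{1-\e}\sim2\e^2\quad\mbox{as }\e\to0 .
\]

Let $x=x^*$. From the state $(-1,1)$, wait for the first ring and then follow the two-state rule. The expected reward is
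\[
(x^*-K)\,\frac2{3+\sqrt3}\Big(\frac{1+\e}2(2+\sqrt3)+\frac{1-\e}2\Big)=(x^*-K)\Big(1+\frac\e{\sqrt3}\Big).
\]
The two-state rule would have sold at once for $x^*-K$. Following that rule from the other three states, we obtain
\[
V_n\ge V+\frac{(x^*-K)\e}{4\sqrt3}.
\]
The gain is thus of order $\sqrt\kappa$. In particular, bounded entropy production alone does not imply $V_n\to V$.

\subsubsection*{Example 3 (Hiding the trend).}

For every $\e>0$, we construct Markov chain assets and a reward such that (A1) and (A3) hold and
\begin{equation}\label{hide}
\limsup_n\EP_n\delta_n^2\le\e,\qquad\limsup_nV_n<V .
\end{equation}
The conclusion of Theorem~\ref{reveal} then fails too, because it implies $\liminf V_n\ge V$.

Let $c=1$, and let $b=\pm1$ change sign at rate one. Take the selling reward with $\rho=1$. The exponential growth rate of $Ee^{pX_t}$ is $p^2/2+\sqrt{1+p^2}-1$, which is less than $p$ near $p=1$. As in Example 2, $\sup_te^{-(1-r)t}S_t$ is integrable for small $r$. It is never optimal to sell while $b=1$, since $V(x,1)>0$ and waiting for the next switch yields at least $2x-K/2$.

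Consider a seller who observes the increments of $X$ and of a second signal $dX'=\varsigma b\,dt+dW'$ from time $-\infty$ on. Here $\varsigma>0$, and $W'$ is an independent Brownian motion. Write $\tanh Y_t$ for the conditional mean of $b_t$. The Wonham filter \cite{Wonham} and It\^o's formula give
\[
dX=\tanh Y\,dt+dB,\qquad dY=\mu(Y)\,dt+dB+\varsigma\,dB',
\]
where $\mu(y)=(1+\varsigma^2)\tanh y-\sinh2y$ and the innovations $B,B'$ are independent Brownian motions. The process $Y$ is stationary, with density proportional to $\cosh^2y\,\exp(-\cosh(2y)/(1+\varsigma^2))$.

Let $V^\varsigma>0$ be this seller's value. The reward process is continuous, has an integrable supremum and vanishes at infinity. So an optimal time $\tau$ exists, and $P(\tau<\infty)>0$. Since $\tanh Y_\tau>-1$, we have $P(\tau<\infty,\,b_\tau=1)>0$. A seller who observes $b$ can do strictly better on this event. Hence $V^\varsigma<V$.

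Next we smooth the price. For $d>0$, let $k(u)=d^{-1}\tan(u/d)$ and consider
\[
dU=-k(U)\,dt+dB,\qquad|U|<\pi d/2 .
\]
This diffusion does not reach the endpoints. It is reversible with density proportional to $\cos^2(u/d)$, so $Ek(U)^2=d^{-2}$. Since $k'\ge d^{-2}$, solutions with the same noise approach each other exponentially fast. The stationary solution is therefore a function of the past increments of $B$.

Take the Markov asset with $\al=(U,Y)$ and $f=\tanh Y+k(U)$. Its log price is $X_t-U_t+U_0$, which stays within $\pi d$ of $X_t$ for all $t$. Its filtration is contained in that of the seller above. So (A1) and (A3) hold as $d\to0$, and its value is at most $V^\varsigma+o(1)$.

To compute $\EP(\al)$, put $Y'=Y-U$. Then $dY'=v\,dt+\varsigma\,dB'$ with $v=\mu(Y)+k(U)$. Consider the reversible path measure under which $U$ is unchanged and $Y'/\varsigma$ is an independent Brownian motion started from Lebesgue measure. By Girsanov's theorem, the law of $\al$ on $[0,1]$ is equivalent to this measure. Its density is
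\[
p(\al_0)\exp\Big(\varsigma^{-2}\int_0^1v\circ dY'-\frac12\int_0^1\big(\mu'(Y)+\varsigma^{-2}v^2\big)dt\Big),
\]
where $p$ is the stationary density. Under time reversal the Stratonovich integral changes sign and the time integral does not. Hence
\begin{align*}
\EP(\al)&=E\Big[\log\frac{p(\al_0)}{p(\al_1)}+\frac2{\varsigma^2}\int_0^1v\circ dY'\Big]\\
&=\frac2{\varsigma^2}Ev^2+E\mu'(Y)=\frac{2+o(1)}{\varsigma^2d^2}.
\end{align*}
Here $\log p(\al_0)-\log p(\al_1)$ has mean zero. Indeed, its negative part is integrable, because this is true of any log-likelihood ratio and the Stratonovich integral is integrable. A difference of identically distributed variables with integrable negative part has mean zero, by truncation.

The Prokhorov distance is at most $\pi d$. So (\ref{hide}) holds along $d=1/n$ when $2\pi^2/\varsigma^2\le\e$. To obtain finite state spaces, replace $(S-K)^+$ by $\min\{(S-K)^+,\Lambda\}$. The inequality $V^\varsigma<V$ persists for large $\Lambda$. By Lemma~\ref{finite}, each asset can be replaced by a Markov chain asset with no larger entropy production, whose price law and value differ from the original ones by $o(d)$. This gives (\ref{hide}) for finite chains.

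\section{Conclusion}

Under (A1) and (A2), a Markov chain asset cannot imitate a diffusion with a hidden trend without making the trend observable. When the drift and variance are Markov, the chains are reversible and (A3) holds, the limiting law of the price determines the limiting selling value. That value is the one with full information. Hiding the trend requires entropy production of order $\delta_n^{-2}$ at least, and Example 3 shows that this order suffices to hide part of it.

Our limits are continuous, and their Brownian motion is independent of the trend and the volatility. Limits with jumps or leverage are not covered. It would also be useful to have rates of convergence in Theorem~\ref{main}.

\section{Appendix}

\begin{lem}\label{scale}
Under {\rm(A1)} and {\rm(A2)}, there are $h$, $\eta$ and $R$ with the properties listed at the beginning of {\rm\S3}.
\end{lem}

\pf Choose $d=d_n>\delta_n$ such that $\e=d\sqrt{1+\EP_n}\to0$. Let $h$ be the power of $2$ with $h\le d^2/\e<2h$. Put $R=\e^{-1/8}$ and $\eta=Rh^{1/4}$. Then $(1+\EP_n)h\le\e$, and so
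\[
R^2(1+\EP_n)h\to0,\qquad\eta\to0,\qquad d^2=o(h),\qquad\eta^2d=o(h).
\]
By Strassen's theorem, $X^n$ and $X$ can be coupled so that $\sup_{[0,1]}|X^n-X|\le d$ outside an event of probability at most $d$.

Let $y_k=X_{kh}-X_{(k-1)h}$. We have $EA_h^2\le h^2Eb_0^2$ and $EM_h^4\le3h^2Ec_0^2$. Thus $y_1^2/h$ is uniformly integrable, and $Ey_1y_2=E[A_h(A_{2h}-A_h)]=O(h^2)$. Clipping is 1-Lipschitz and $\eta/\sqrt h\to\infty$. Hence, uniformly in $1\le k\le1/h$,
\[
\|\xi_k-y_k\|\le(4d^2+4\eta^2d)^{1/2}+\|y_1I_{\{|y_1|>\eta\}}\|=o(\sqrt h).
\]
So $\xi^2/h$ is uniformly integrable, and (\ref{moments}) follows.

The same moment bounds give $P(|y_1|>\eta/2)=O(h^2/\eta^4)=o(h)$. As $d=o(\eta)$, with probability tending to one no return in $[0,1]$ is clipped. By stationarity, this holds on every bounded interval.

For $t\le1$, the sum $\sum_{k\le t/h}(\xi_k^2-y_k^2)$ tends to zero in $L^1$, while $\sum_{k\le t/h}y_k^2$ tends in probability to the quadratic variation $C_t$. This proves (\ref{QV}) on $[0,1]$, jointly with the path of $X^n$. By stationarity, the same holds for the increments on each $[j,j+1]$. Quadratic variation is a measurable function of the path, so (A1) identifies every joint limit point. This proves (\ref{QV}). \epf

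For $N\ge1$, the {\it $N$th grid problem} has selling dates $k2^{-N}\in[0,N]$ and reward $\chi_Ng$. Here $\chi_N$ is continuous with compact support, $0\le\chi_N\le1$, and $\chi_N=1$ on $[0,N]\times[-N,N]$.

\begin{lem}\label{grid}
Let a family of log prices $X$ be tight in $C[0,\infty)$, and let the variables $\Xi=\sup_te^{rt}g(t,X_t)$ be uniformly integrable. Then the value of the $N$th grid problem is at most the true value and tends to it as $N\to\infty$. The convergence is uniform over the family and over all filtrations to which the prices are adapted.
\end{lem}

\pf The first assertion is clear. Let $t^N$ be the first grid point strictly after $t$, with $t^N=N$ for $t\ge N$. If $\tau$ is a stopping time, so is $\tau^N$. The loss is therefore at most
\[
E\sup_{0\le t\le\infty}\big|g(t,X_t)-(\chi_Ng)(t^N,X_{t^N})\big| .
\]
Fix $s\le N$. For $t\ge s$, the difference is at most $e^{-rs}\Xi$. The supremum over $t\le s$ is at most $\Xi$. By tightness, it tends to zero in probability as $N\to\infty$, uniformly over the family. Use uniform integrability, and then let $s\to\infty$. \epf

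\begin{lem}\label{finite}
Let $(\al,f)$ be a Markov asset, and let $g(t,y)\le\Lambda e^{-rt}$ with $r>0$. There are Markov chain assets with entropy production at most $\EP(\al)$ whose log prices converge weakly, and whose values converge, to those of $(\al,f)$. Their return rates can be taken one-to-one.
\end{lem}

\pf A small change of $f$ in $L^1(\nu)$ changes the log price and the value only slightly. So we may assume that $f$ is bounded, and the last assertion follows from the others.

The semigroup $P_t$ of $\al$ is strongly continuous on $L^2(\nu)$. Let $h>0$, and let $\Pi$ be the conditional expectation given a finite partition of the state space. Put $Q=(\Pi P_h\Pi-I)/h$. On functions that are constant on cells, $Q$ generates a finite chain. Its stationary flux from a cell $\Gamma$ to another cell $\Gamma'$ is $P(\al_0\in\Gamma,\al_h\in\Gamma')/h$. By (\ref{EPformula}) and the monotonicity of relative entropy, its entropy production is at most $\EP(\al)$.

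Refine the partition so that $\Pi\to I$ strongly. Then $e^{tQ}\to e^{t(P_h-I)/h}$, and this in turn tends to $P_t$ as $h\to0$. Both limits are strong and locally uniform in $t$. Choose a diagonal sequence with $\Pi_j\to I$ and $e^{tQ_j}\to P_t$, and use the return rates $f_j=\Pi_jf$. Expanding in powers of $\theta$, we obtain
\[
e^{t(Q_j+\ii\theta f_j)}u\to E\big[e^{\ii\theta\int_0^tf(\al_s)ds}u(\al_t)\,\big|\,\al_0=\cdot\,\big]\quad\mbox{in }L^2(\nu),
\]
for each $u\in L^2(\nu)$. Hence the log prices converge in f.d.d. They are uniformly Lipschitz, so they converge weakly.

By Plancherel's theorem, the transition operators of the pair formed by the log price and the state converge strongly on $L^2(dy\otimes\nu)$. The reward of a grid problem has compact support. By backward induction, its value functions converge in that space. Their $\nu$-averages are equicontinuous in the initial log price $y$, so they converge at $y=0$. Lemma~\ref{grid} completes the proof. \epf

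\end{document}
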